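# EFFICIENT ESTIMATION OF ROBUST LOCATION MEASURES: A SHARP CONDITION

Claude

*Autonomous unpublished manuscript*

Let $T$ be a functional of a density on $R^d$ which is Hellinger differentiable at $g$, with a remainder of order $\gamma\in(1,2]$ and an influence curve in $L_p(g)$, $2\le p\le\infty$. Let $g^{1/2}$ have piecewise Sobolev smoothness $s$ and let $g$ have a finite moment of order $a$. An estimator whose definition involves only $T$ is shown to be regular and asymptotically efficient at $g$ whenever $d/(2s)+d/a\le\min(\gamma-1,\,1-2/p)$. When this inequality fails, there is a location functional for which no estimator is $n^{1/2}$-consistent at all such $g$. For functionals with quadratic remainder and unbounded influence curve, the shrinking Hellinger balls on which efficiency can hold uniformly are also determined.

*Key words and phrases.* Robust location measures, Hellinger metric, influence curve, asymptotic efficiency, smoothness threshold.

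**1. Introduction.** Beran (1977) proposed to regard a measure of location $T$ as robust when it is differentiable in the Hellinger metric. He proved that the limit law of a regular estimator of $T(g)$ is at least as dispersed as $N(0,4^{-1}\|\rho\|^2)$, where $\rho$ is the derivative at $g$. His Theorem 8, on which the compatibility of robustness and efficiency rests, attains this bound by substituting a kernel estimate for $g$. It requires $g$ to be supported on a compact interval, and there to be bounded away from zero with a bounded second derivative. It also requires a quadratic remainder and a continuous, bounded influence curve. Beran expected that less would suffice, and observed that his own normal example was not covered.

Some restriction is unavoidable: Ritov and Bickel (1990) found differentiable functionals whose information bounds cannot be attained. The standard sufficient conditions come from one-step correction with sample splitting (Schick (1986), Klaassen (1987), Chernozhukov et al. (2018)). They ask for an estimate of the influence curve and for a negligible bias, which is usually deduced from a preliminary rate $o(n^{-1/4})$ and boundedness assumptions. Unbounded supports have been treated for particular functionals, for example by Tamura and Boos (1986) and Berrett and Samworth (2023).

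Thresholds for arbitrary smooth functionals were obtained in Gaussian white noise by Ibragimov, Nemirovskii and Khas'minskii (1986) and Nemirovski (2000). Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) continue this work for parameters in Banach spaces. The general theory of Koltchinskii and Li starts from an estimator all of whose linear functionals are $n^{1/2}$-consistent. For the parameter $g^{1/2}$, we shall see that no such estimator exists on the classes considered here.

Sharp results for densities have mostly concerned integral functionals. Birgé and Massart (1995) treated smooth integrands. Han, Jiao, Weissman and Wu (2020) and Goldenshluger and Lepski (2020) showed, for entropy and for norms, how much harder the problem becomes when the density may be small. Balakrishnan, Kennedy and Wasserman (2023) proved the optimality of one-step estimators of several specific functionals over $L_2$ balls about a preliminary estimate.

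This leaves the question of when Beran's bound is attainable for all Hellinger differentiable functionals. The present paper answers it in terms of the smoothness $s$ of $g^{1/2}$, the number $a$ of moments of $g$, the order $\gamma$ of the remainder, and the number $p$ of moments of the influence curve. The condition is

$$\frac d{2s}+\frac da\ \le\ \min\Big(\gamma-1,\ 1-\frac2p\Big). \tag{1.1}$$

Under (1.1), equality included, one estimator is regular and efficient without knowledge of $s,a,\gamma,p$ (Theorem 2). The density may have zeros, and $T$ need be differentiable only at the true density. If (1.1) fails, even $n^{1/2}$-consistency is impossible for some location functional (Theorem 3). Beran's hypotheses fall under the case $d=1$, $s=\gamma=2$, $a=p=\infty$. For a quadratic remainder and a bounded influence curve on the line, *finite Fisher information and finite variance suffice*, and neither exponent can be lowered while the other is kept. Theorem 4 deals with the size of the neighbourhoods on which efficiency can hold uniformly.

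Two qualifications are needed. The converse concerns the whole class of functionals; special ones, such as smooth bounded $M$-functionals, need no condition on $g$. Also, our estimator is a theoretical construction, with no claim to computational convenience. It differs from Beran's kernel estimator, which can fail under (1.1), as shown in Section 3.

Formally, let $\mathscr T$ be the set of Lebesgue densities on $R^d$, and write $(v*t)(x)=v(x-t)$. A functional $T:\mathscr T\to R$ is a *location functional* if $T(g*t)=T(g)+t_1$ for all $g$ and $t$. The norm and inner product of $L_2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Put $H(f,g)=\|f^{1/2}-g^{1/2}\|$ and $B(g,r)=\{h\in\mathscr T:H(h,g)\le r\}$. We use the inequality $H^2(f,g)\le\int|f-g|$. The letters $c,C$ denote positive constants which may change from line to line.

**2. Linear approximation of differentiable functionals.** For $\rho\in L_2$, let

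$$\omega(r)=\sup_{h\in B(g,r)}\big|T(h)-T(g)-\langle\rho,h^{1/2}-g^{1/2}\rangle\big|. \tag{2.1}$$

The functional $T$ is differentiable at $g$, with derivative $\rho$, if $\omega(r)=o(r)$ as $r\to0$. Adding a multiple of $g^{1/2}$ to $\rho$ changes $\omega(r)$ by $O(r^2)$, and we normalize by $\rho\perp g^{1/2}$. If $\rho=0$ a.e. on $\{g=0\}$, we say that $T$ has the *influence curve* $\psi=\rho/(2g^{1/2})$. Then $\psi\in L_2(g)$.

DEFINITION. Let $1<\gamma\le2$ and $2\le p\le\infty$. The functional $T$ is of *type* $(\gamma,p)$ at $g$ if $\omega(r)=O(r^\gamma)$ and $T$ has an influence curve in $L_p(g)$.

DEFINITION. Let $0<s<\infty$ and $0<a\le\infty$. Let $W^s$ be the Sobolev space with squared norm $\int(1+|\xi|^2)^s|\hat v(\xi)|^2d\xi$. A density $g$ belongs to $\mathscr G(s,a)$ if $\int|x|^ag<\infty$ and $g^{1/2}$ is a finite sum $\sum v_i1_{J_i}$, where $v_i\in W^s$ and the $J_i$ are boxes, bounded or not. For $a=\infty$ the moment condition means bounded support.

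On the line, finite Fisher information is equivalent to $g^{1/2}\in W^1$. The boxes allow jumps, such as those at the ends of Beran's interval. Throughout,

$$\kappa=\frac d{2s}+\frac da,\qquad \alpha=\min\Big(\gamma,\,2-\frac2p\Big),\qquad \beta_0=\frac{\alpha}{2+2\kappa}. \tag{2.2}$$

Condition (1.1) says that $1+\kappa\le\alpha$, or equivalently $\beta_0\ge\frac12$.

Differentiability approximates $T(h)$ by a linear function of $h^{1/2}$, whereas a sample mean estimates a linear function of $h$. The cost of passing from one to the other is measured by

$$m(r)=\sup\Big\{\|\rho1_A\|:\int_Ag\le r^2\Big\},\qquad \lambda(r)=r\,m(r). \tag{2.3}$$

If $T$ has an influence curve, then $m(r)\to0$ as $r\to0$. Cutting a set into $k^2$ parts of equal probability gives $\lambda(kr)\le k^2\lambda(r)$ for integers $k\ge1$. Hölder's inequality gives $m(r)\le2\|\psi\|_{L_p(g)}r^{1-2/p}$. Hence a functional of type $(\gamma,p)$ satisfies

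$$\omega(r)+\lambda(r)=O(r^\alpha). \tag{2.4}$$

LEMMA 1. *Let $T$ be differentiable at $g$ and let $0<r\le1$. There is a function $\psi_r$ such that $|\psi_r|\le m(r)/(2r)$, $\|2\psi_rg^{1/2}-\rho\|\le m(r)$, and*

$$\Big|T(h)-T(f)-\int\psi_r(h-f)\Big|\le2\omega(r)+3\lambda(r)\quad\text{for all }f,h\in B(g,r). \tag{2.5}$$

PROOF. Let $A=\{|\rho|>r^{-1}m(r)g^{1/2}\}$. If $\int_Ag\ge r^2$, a subset $A'$ of probability exactly $r^2$ would have $\|\rho1_{A'}\|>m(r)$, which is impossible. So $\int_Ag<r^2$ and $\|\rho1_A\|\le m(r)$.

Put $\psi_r=\rho1_{A^c}/(2g^{1/2})$, with $0/0=0$. The first two assertions follow. For $h\in B(g,r)$ and $\delta=h^{1/2}-g^{1/2}$, the identity $h-g=2g^{1/2}\delta+\delta^2$ gives

$$\Big|\langle\rho,\delta\rangle-\int\psi_r(h-g)\Big|=\Big|\langle\rho1_A,\delta\rangle-\int\psi_r\delta^2\Big|\le\tfrac32\lambda(r).$$

Apply this and (2.1) to $h$ and to $f$, and subtract. ∎

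The next lemma shows that control of bias on a Hellinger ball also controls variance.

LEMMA 2. *Let $f\in\mathscr T$ and $0<r\le1$. Let $D$ be a bounded measurable function with $\int Df=0$ and $|\int Dh|\le\eta$ for all $h\in B(f,r)$. Then, for all $h\in B(f,r)$,*

$$\Big|\int Dh\Big|\le6\eta H(h,f)/r,\qquad\|Dh^{1/2}\|\le4\eta/r. \tag{2.6}$$

PROOF. Let $M$ be the Lebesgue essential supremum of $|D|$ and let $\sigma=\|Df^{1/2}\|$. For every density $k$, the mixture $(1-r^2/2)f+(r^2/2)k$ lies in $B(f,r)$. Therefore $M\le2\eta/r^2$.

If $\sigma>0$, put $t=\min(1/M,r/\sigma)$. Then $f(1+tD)$ is a density at distance at most $t\sigma\le r$ from $f$, so $t\sigma^2\le\eta$. Either value of $t$ gives $\sigma\le2\eta/r$. Now (2.6) follows from

$$\Big|\int Dh\Big|\le2\sigma H(h,f)+MH^2(h,f),\qquad\|Dh^{1/2}\|\le\sigma+MH(h,f).\qquad∎$$

**3. Efficient estimators.** We use a cross-fitted one-step estimator. Its correction is chosen by worst-case bias, in the spirit of the affine estimators of Donoho and Liu (1991). Truncation of the influence curve, familiar from Beran (1981) and Rieder (1994), enters only the proof.

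Fix a tolerance $\eta>0$ and a density $f$. Call $(\varphi,r)$ *admissible at $f$* if $\varphi$ is a bounded Borel function, $0<r\le1$, and

$$\Big|T(h)-T(f)-\int\varphi(h-f)\Big|\le\eta\quad\text{for all }h\in B(f,r). \tag{3.1}$$

Choose an admissible pair whose radius is at least half the supremum of the admissible radii, and call its function $\varphi_{f,\eta}$. If no pair is admissible, put $\varphi_{f,\eta}=0$.

Divide $\{1,\dots,n\}$ into parts $I_1,I_2$ whose sizes differ by at most one. Let $f_k$ be a preliminary density estimate computed from the observations outside $I_k$. We require it to take countably many values, so that no measurability assumption on $T$ is needed. Given tolerances $\eta_n$, put $\varphi_k=\varphi_{f_k,\eta_n}$ and

$$\hat T_n=\frac1n\sum_{k=1}^2\sum_{i\in I_k}\Big[T(f_k)+\varphi_k(X_i)-\int\varphi_kf_k\Big]. \tag{3.2}$$

THEOREM 1. *Suppose*

(i) *$T$ is differentiable at $g$ and has an influence curve there.*

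(ii) *$r_n\to0$, $n^{1/2}r_n\to\infty$, and $\omega(r_n)+\lambda(r_n)=o(\eta_n)$.*

(iii) *$X_1,\dots,X_n$ are i.i.d. with density $g_n$, where $H(g_n,g)=o(r_n)$, and $H(f_k,g)=o_P(r_n)$ for $k=1,2$.*

*Then $\hat T_n-T(g_n)=n^{-1/2}Y_n+o_P(\eta_n)$, where $Y_n$ converges in law to $N(0,4^{-1}\|\rho\|^2)$.*

PROOF. Write $\psi_n$ for the function of Lemma 1 at radius $r_n$. Fix $k$ and write $f,\varphi$ for $f_k,\varphi_k$. We may restrict attention to large $n$ and to the event that $f$ and $g_n$ both lie in $B(g,r_n/8)$.

By (2.5) and (ii), the pair $(\psi_n,r_n/2)$ is admissible at $f$. Hence so is $(\varphi,r_n/4)$. The function

$$D=\varphi-\psi_n-\int(\varphi-\psi_n)f$$

therefore satisfies $|\int Dh|\le2\eta_n$ on $B(f,r_n/4)$. This ball contains $g_n$, so Lemma 2 gives

$$\Big|\int Dg_n\Big|\le48\eta_nH(g_n,f)/r_n,\qquad\|Dg_n^{1/2}\|\le32\eta_n/r_n.$$

Conditionally on $f$, the average of $D(X_i)$ over $I_k$ has mean $o_P(\eta_n)$ and standard deviation $O(\eta_nn^{-1/2}r_n^{-1})=o(\eta_n)$. This average is thus $o_P(\eta_n)$.

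Next,

$$T(f)+\varphi(x)-\int\varphi f-T(g_n)=\Big[\psi_n(x)-\int\psi_ng_n\Big]+D(x)+\Big[T(f)-T(g_n)+\int\psi_n(g_n-f)\Big].$$

The last bracket is $o(\eta_n)$ by (2.5). This proves the expansion, with $Y_n=n^{-1/2}\sum_i[\psi_n(X_i)-\int\psi_ng_n]$.

Finally, Lemma 1 gives $\|2\psi_ng_n^{1/2}-\rho\|\le2m(r_n)\to0$. Hence $\int\psi_n^2g_n\to\|\rho\|^2/4$ and $\int\psi_ng_n\to\langle\rho,g^{1/2}\rangle/2=0$. Since $\sup|\psi_n|\le m(r_n)/(2r_n)=o(n^{1/2})$, Lindeberg's theorem applies. ∎

The preliminary estimate comes from the following published result: Birgé (2006, Theorem 6), in the form given by Baraud and Birgé (2014, Theorem 1 and Section 2.3).

*Given countably many finite-dimensional subspaces $V$ of $L_2$ and weights with $\sum\pi(V)\le1$, there is an estimator $\hat v_n$ such that, for every density $h$,*

$$E_h\|\hat v_n-h^{1/2}\|^2\le C\inf_V\Big\{\operatorname{dist}^2(h^{1/2},V)+\frac{1+\dim V-\log\pi(V)}n\Big\}, \tag{3.3}$$

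*with $C$ universal.*

Their dominating measure is a probability. Multiplication by a fixed positive function transfers the statement to Lebesgue measure.

LEMMA 3. *There are density estimators $\hat g_n$, each with countably many values, with the following property. For all $s,a$ and every $g\in\mathscr G(s,a)$, there are numbers $\delta_n=o(n^{-1/(2+2\kappa)})$ such that*

$$E_hH^2(\hat g_n,g)\le C[H^2(h,g)+\delta_n^2]\quad\text{for all }h\in\mathscr T. \tag{3.4}$$

PROOF. Take positive integers $q,R,M,k,N$ and boxes $J_1',\dots,J_k'\subset[-R,R]^d$ with vertices in $N^{-1}Z^d$. Let $V$ consist of the sums $\sum_{i\le k}P_i1_{J_i'}$, where each $P_i$ is a polynomial of degree at most $q$ on every cube of the grid of mesh $1/M$. Then $\dim V\le C(q,k,d)(RM)^d$. The weights

$$\pi(V)=2^{-5}(qRMkN)^{-2}(2RN+1)^{-2dk}$$

have sum at most one.

From a fixed dense sequence in $\mathscr T$, let $\hat g_n$ be the first member whose square root minimizes the distance to $\hat v_n$ to within $1/n$. Then $H(\hat g_n,h)\le2\|\hat v_n-h^{1/2}\|+1/n$. By the triangle inequality, it suffices to prove that the infimum in (3.3), at $h=g$, is $o(e_n^2)$, where $e_n=n^{-1/(2+2\kappa)}$.

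Write $g^{1/2}=\sum_{i\le k}v_i1_{J_i}$ and fix $q\ge s$. For $v\in W^s$, let $v_M$ be its part with frequencies $|\xi|\le M$. By Poincaré's inequality on each cube, the distance from $v$ to the piecewise polynomials is at most

$$\|v-v_M\|+CM^{-q-1}\|\nabla^{q+1}v_M\|\le CM^{-s}\Big[\int\min(1,|\xi|/M)^{2(q+1-s)}|\xi|^{2s}|\hat v(\xi)|^2d\xi\Big]^{1/2}.$$

This is $o(M^{-s})$ by dominated convergence.

Fix $\theta>0$ and let $M=\lceil\theta e_n^{-1/s}\rceil$. Let $R=\lceil e_n^{-2/a}\rceil$ if $a<\infty$, and let $R$ be a large constant otherwise. The mass of $g$ outside $[-R,R]^d$ is $o(e_n^2)$.

Each $J_i\cap[-R,R]^d$ differs from some $J_i'$ by a set of measure $O(R^{d-1}/N)$. By Sobolev embedding, $v_i\in L_t$ for some $t>2$. Hölder's inequality therefore makes the squared error from this replacement $O(1/n)$ when $N$ is a sufficiently large fixed power of $n$.

For this $V$ we have $\operatorname{dist}^2(g^{1/2},V)=o(e_n^2)$ and $-\log\pi(V)=O(\log n)$. For large $n$, also $n^{-1}\dim V\le C\theta^dn^{-1}e_n^{-2\kappa}=C\theta^de_n^2$. Since $\theta$ is arbitrary, the lemma follows. ∎

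THEOREM 2. *Let $\hat T_n$ be defined by* (3.2), *with the preliminary estimates of Lemma 3. Suppose that $g\in\mathscr G(s,a)$ and that $T$ is of type $(\gamma,p)$ at $g$.*

(i) *Let $\eta_n=n^{-1/2}$. If* (1.1) *holds, then under every sequence of densities with $H(g_n,g)=o(n^{-1/(2\alpha)})$,*

$$n^{1/2}[\hat T_n-T(g_n)]\ \to\ N(0,4^{-1}\|\rho\|^2)\quad\text{in law}. \tag{3.5}$$

*In particular, $\hat T_n$ is regular at $g$ and attains Beran's bound.*

(ii) *Let $\eta_n=n^{-\beta_0}$. If* (1.1) *fails, then $\hat T_n-T(g)=o_P(n^{-\beta_0})$ under $g$.*

PROOF. In case (ii) take $g_n=g$. Put

$$e_n=\delta_{\lfloor n/2\rfloor}+\delta_{\lceil n/2\rceil}+H(g_n,g)+n^{-1/2}.$$

In both cases $\eta_n^{1/\alpha}\ge n^{-1/(2+2\kappa)}$, so $e_n=o(\eta_n^{1/\alpha})$. Let $r_n$ be the geometric mean of $e_n$ and $\eta_n^{1/\alpha}$. By (2.4) and (3.4), the hypotheses of Theorem 1 hold, and both limit statements follow. Under (1.1) we have $\alpha>1$, so (3.5) covers all sequences with $H(g_n,g)=O(n^{-1/2})$. This gives regularity. ∎

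REMARKS. For a location functional, the estimator can be made translation equivariant. Add the first coordinate of $X_n$ to $\hat T_{n-1}(X_1-X_n,\dots,X_{n-1}-X_n)$. The hypotheses are translation invariant, so (3.5) holds conditionally on $X_n=x$ for each $x$. Since $\int|g_n-g|\to0$, dominated convergence removes the conditioning.

Beran's kernel estimator does not satisfy Theorem 2. Let $d=1$ and $g(x)=(2+x^2)^{-3/2}$, which belongs to $\mathscr G(2,3/2)$. Let $T_0$ be the $M$-functional with score $\arctan$, and let

$$T_1(h)=T_0(h)+H^2(h,g*T_0(h)).$$

Both are location functionals, both vanish at $g$, and both are of type $(2,\infty)$ there by (4.2) below. So (1.1) holds.

Let $\tilde g_n$ be a kernel estimate with a compactly supported kernel and bandwidth $c_n=o(n^{-1/4})$, as Beran's Theorem 8 requires of the bandwidth. Choose $R_n\to\infty$ with $nc_n\ll R_n^3\ll n^{3/4}$. The support of $\tilde g_n$ meets $[R_n,2R_n]$ in a set of expected length $O(nc_nR_n^{-2})=o(R_n)$. If $T_0(\tilde g_n)$ is consistent, it follows that, with probability tending to one,

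$$T_1(\tilde g_n)-T_0(\tilde g_n)\ge cR_n^{-2}\gg n^{-1/2}.$$

The two kernel estimators therefore cannot both be $n^{1/2}$-consistent.

**4. Necessity of the condition.** The lower bound below holds at a single density which does not vary with $n$. Its proof combines the prior with infinitely many independent scales of Ritov and Bickel (1990) with moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Han et al. (2020).

THEOREM 3. *Let $s,a,\gamma,p$ be given and let $\beta>\beta_0$. There are a location functional $T$ and a set $\mathscr G_0\subset\mathscr G(s,a)$ such that*

(i) *$T$ is differentiable with $\omega(r)=O(r^\gamma)$ at every density, and is of type $(\gamma,p)$ at every $g\in\mathscr G_0$.*

(ii) *For every sequence of estimators $S_n$, some $g\in\mathscr G_0$ satisfies*

$$\limsup_{n\to\infty}P_g\big[|S_n-T(g)|>n^{-\beta}\big]\ge\tfrac12. \tag{4.1}$$

PROOF. Choose $\kappa'\in(0,\kappa)$ with $\alpha/(2+2\kappa')<\beta$, and an even integer $L$ with $L(\kappa-\kappa')>\kappa$.

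*Two expansions.* Let $T_0(h)\in R^d$ have as its $l$th coordinate the root $\theta$ of $\int\arctan(x_l-\theta)h(x)\,dx=0$. Fix any density $g$, and put $\delta=h^{1/2}-g^{1/2}$. The score is bounded and strictly increasing, with two bounded derivatives. Expanding the defining equation therefore gives

$$T_{0l}(h)-T_{0l}(g)=\langle\rho_{0l},\delta\rangle+O(\|\delta\|^2),\qquad|\rho_{0l}|\le Cg^{1/2}; \tag{4.2}$$

this is Theorem 4 and (2.16) of Beran (1977), applied to each coordinate.

For $u\in W^2$ and fixed $t\in R^d$, define the translation invariant functional $A_u(h)=\langle u*(T_0(h)-t),h^{1/2}\rangle$. Let $\tau=T_0(g)-t$. Combining (4.2) with

$$\|u*y-u\|\le C|y|\,\|u\|_{W^2},\qquad\|u*y-u+y\cdot\nabla u\|\le C|y|^2\|u\|_{W^2},$$

we obtain, with a constant independent of $u$,

$$A_u(h)-A_u(g)=\Big\langle u*\tau-\sum_l\langle(\partial_lu)*\tau,g^{1/2}\rangle\rho_{0l},\ \delta\Big\rangle+O(\|u\|_{W^2}\|\delta\|^2). \tag{4.3}$$

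*The densities.* Take a smooth $b\ge0$, compactly supported in $(1,2)^d$, with $\|b\|=1$ and equal to a positive constant on $K=[5/4,7/4]^d$. For $j\ge j_0$ put

$$\varepsilon_j=e^{-j^2},\qquad\ell_j=4^{-j}\varepsilon_j^{-2/a},\qquad u_j(x)=\ell_j^{-d/2}b(x/\ell_j).$$

If $j_0$ is large, the cubes $Q_j=(\ell_j,2\ell_j)^d$ are disjoint. Let $u_0(x)=b(-x)$, and define a density $f$ by $f^{1/2}=\varepsilon_0u_0+\sum_{j\ge j_0}\varepsilon_ju_j$, where $\varepsilon_0>0$ normalizes. Put $t=T_0(f)$.

Divide $\ell_jK$ into $N_j=\lceil2^{-j}\ell_j\varepsilon_j^{-1/s}\rceil^d$ congruent cubical cells, of side $w_j$. Then

$$N_j=\varepsilon_j^{-2\kappa+o(1)},\qquad w_j\sim2^{j-1}\varepsilon_j^{1/s}, \tag{4.4}$$

and we may assume $w_j\le\min(1,\ell_j)$. The integral of $u_j^2$ over each cell is $c_0/N_j$, where $c_0=\int_Kb^2\le1$.

Fix a $(d+2)$-dimensional space of smooth functions compactly supported in $(0,1)^d$. On the $i$th cell of $Q_j$, choose a translated and rescaled member $\zeta_{ji}$ of this space such that

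$$\sup|\zeta_{ji}|=\tfrac12,\qquad\int\zeta_{ji}=0,\qquad\int\zeta_{ji}(x)\arctan(x_l-t_l)\,dx=0\quad(1\le l\le d).$$

This is possible because there are only $d+1$ linear constraints. For $U_{ji}\in[0,1]$, set

$$g=f\Big(1+\sum_{j,i}U_{ji}\zeta_{ji}\Big). \tag{4.5}$$

Since $f$ is constant on each cell, $g$ is a density with the same cell probabilities as $f$, and $T_0(g)=t$. Also $g\ge f/2$.

Every such $g$ lies in $\mathscr G(s,a)$. Its support is bounded if $a=\infty$, and otherwise $\sum\varepsilon_j^2\ell_j^a=\sum4^{-ja}<\infty$. For every integer $q\ge0$, the $W^q$ norm of $g^{1/2}1_{Q_j}$ is at most $C_q\varepsilon_jw_j^{-q}$. By interpolation, its $W^s$ norm is at most $C\varepsilon_jw_j^{-s}\le C2^{-js}$, which is summable.

*The prior.* Let $\nu_0$ give mass $2^{1-L}\binom Lk$ to $k/L$ for even $k\in\{0,\dots,L\}$, and let $\nu_1$ do the same for odd $k$. For smooth $F$, the mean value theorem for finite differences gives

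$$\int F\,d(\nu_0-\nu_1)=2^{1-L}L^{-L}F^{(L)}(\xi)\quad\text{for some }\xi\in[0,1].$$

Thus $\nu_0$ and $\nu_1$ have the same moments of order less than $L$. Since $L$ is even, we also have

$$\int(1+uy)^{1/2}\,d(\nu_1-\nu_0)(u)\ge cy^L\quad\text{for }|y|\le\tfrac12. \tag{4.6}$$

Let the $\sigma_j$ be independent and uniform on $\{0,1\}$. Given them, let the $U_{ji}$ be independent with laws $\nu_{\sigma_j}$. Put

$$Z_j=\varepsilon_j^{-1}A_{u_j}(g)=1+\sum_i\int u_j^2\big[(1+U_{ji}\zeta_{ji})^{1/2}-1\big].$$

Let $z_{j\sigma}=E(Z_j\mid\sigma_j=\sigma)$ and $\Delta_j=z_{j1}-z_{j0}$. By (4.6) and the equivalence of norms on a finite-dimensional space, $\Delta_j\ge c$ for all $j$. The conditional variance of $Z_j$ is at most $1/N_j$. Hence the events

$$E_j=\{|Z_j-z_{j\sigma_j}|\le\Delta_j/3\}$$

satisfy $P(E_j^c)\le C/N_j$, which is summable. Let $\mathscr G_0$ consist of the densities (4.5) arising from outcomes for which only finitely many $E_j$ fail. These outcomes have probability one.

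*The functional.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Define

$$F_j(z)=\begin{cases}\varepsilon_j^{\alpha-1}z&\text{if }2-2/p\le\gamma,\\ \varepsilon_j^\alpha\,\chi\big((z/\varepsilon_j-z_{j0})/\Delta_j\big)&\text{if }2-2/p>\gamma,\end{cases}$$

and

$$T(h)=T_{01}(h)+\sum_{j\ge j_0}2^{-9j}F_j(A_{u_j}(h)). \tag{4.7}$$

The series converges for every $h$, and $T$ is a location functional.

In both cases $|F_j'|\le C$ and $|F_j'(z)-F_j'(z')|\le C|z-z'|^{\gamma-1}$. In the second case this follows from $|F_j'|\le C\varepsilon_j^{\gamma-1}$ and $|F_j''|\le C\varepsilon_j^{\gamma-2}$. Moreover $\|u_j\|_{W^2}\le C16^j$. By (4.3), at any density the remainder of $F_j(A_{u_j})$ is at most $C2^{8j}\|\delta\|^\gamma$ for small $\|\delta\|$. Summing over $j$ gives $\omega(r)=O(r^\gamma)$.

At a density (4.5) we have $\tau=0$. So the derivative differs from $\sum2^{-9j}F_j'(\varepsilon_jZ_j)u_j$ by a function bounded by $Cg^{1/2}$. Note that $u_j\le2^{1/2}\varepsilon_j^{-1}g^{1/2}$.

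In the first case, the influence curve is therefore bounded off the cubes $Q_j$, and is at most $C+C2^{-9j}\varepsilon_j^{-2/p}$ in absolute value on $Q_j$. As $Q_j$ has probability $\varepsilon_j^2$, it belongs to $L_p(g)$. In the second case, $F_j'(\varepsilon_jZ_j)=0$ on $E_j$, so the influence curve is bounded for each $g\in\mathscr G_0$. This proves (i).

*The testing argument.* Let $n_j=\lfloor\varepsilon_j^{-2-2\kappa'}\rfloor$. Fix $j$ and condition on all prior variables belonging to the other cubes. Let $P_0,P_1$ be the resulting laws of a sample of size $n_j$, given $\sigma_j=0,1$.

Apart from a factor not involving the $U_{ji}$, the likelihood is a product over $i$ of polynomials in $U_{ji}$. The degree of each is at most the number of observations in the corresponding cell. So the densities of $P_0$ and $P_1$ agree whenever every cell of $Q_j$ contains fewer than $L$ observations. Their total variation distance is consequently at most

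$$N_j(n_j\varepsilon_j^2/N_j)^L=\varepsilon_j^{2L(\kappa-\kappa')-2\kappa+o(1)}\to0. \tag{4.8}$$

Under the same conditioning, $T(g)$ is a known constant plus $2^{-9j}F_j(\varepsilon_jZ_j)$. On $E_j$, its values for $\sigma_j=0$ and for $\sigma_j=1$ lie on opposite sides of a known interval of length at least

$$c\,2^{-9j}\varepsilon_j^\alpha=n_j^{-\alpha/(2+2\kappa')+o(1)}.$$

For large $j$ this exceeds $2n_j^{-\beta}$. Comparing $S_{n_j}$ with the midpoint of the interval then recovers $\sigma_j$, unless $E_j$ fails or $|S_{n_j}-T(g)|>n_j^{-\beta}$. By (4.8), every test for $\sigma_j$ errs with probability at least $\frac12-o(1)$. Writing $E$ for prior expectation, we get

$$\liminf_jE\,P_g\big[|S_{n_j}-T(g)|>n_j^{-\beta}\big]\ge\tfrac12.$$

By the reverse Fatou lemma, the left side of (4.1) has prior mean at least $\frac12$. So (4.1) holds with positive prior probability, and hence for some $g\in\mathscr G_0$. ∎

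COROLLARY. *For given $s,a,\gamma,p$, the following are equivalent.*

(a) *Inequality* (1.1) *holds.*

(b) *Every functional has an estimator which is regular and efficient at each $g\in\mathscr G(s,a)$ where the functional is of type $(\gamma,p)$.*

(c) *Every location functional has an estimator which is $n^{1/2}$-consistent at each such $g$.*

PROOF. Theorem 2 shows that (a) implies (b), which implies (c). If (a) fails, apply Theorem 3 with $\beta_0<\beta<\frac12$. ∎

REMARKS. When (1.1) fails, Theorems 2(ii) and 3 identify $\beta_0$ as the exact exponent of the rate attainable for the whole class.

If $d=1$ and $2-2/p\le\gamma$, then (4.7) reads

$$T(h)=T_0(h)+\int u(x)\,h^{1/2}[x+T_0(h)-T_0(f)]\,dx,\qquad u=\sum_j2^{-9j}\varepsilon_j^{\alpha-1}u_j\in W^2.$$

This is the form of Beran's own location measures, his (2.6). On $\mathscr G_0$ it equals a constant plus $\langle u,g^{1/2}\rangle$. The term $2/p$ in (1.1) is thus needed even for linear functionals of $g^{1/2}$, in contrast with white noise, where linear functionals need no smoothness of the signal. Taking $p=2$ shows that, on every class $\mathscr G(s,a)$, some continuous linear functional of $g^{1/2}$ has no $n^{1/2}$-consistent estimator.

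**5. Neighbourhoods of uniform efficiency.** We now fix one functional and one density. Call estimators $S_n$ *stable at radius $r_n$* if $n^{1/2}[S_n-T(g_n)]$ converges in law, to one and the same probability distribution, under every sequence $g_n\in B(g,r_n)$. The lower bound below uses the customary mixture over random signs; compare Birgé and Massart (1995) and Balakrishnan et al. (2023).

THEOREM 4. *Let $T$ be differentiable at $g$, and let $n^{-1/2}\le r_n\to0$.*

(i) *If some estimator is stable at radius $r_n$, then $\limsup n^{1/2}[\lambda(r_n)-56\,\omega(r_n)]\le0$.*

(ii) *Suppose that $T$ has a nonzero influence curve at $g$ and that $\omega(r)=o(\lambda(r))$. Then an estimator stable at radius $r_n$ exists if and only if $n^{1/2}\lambda(r_n)\to0$. In that case its limit can be taken to be $N(0,4^{-1}\|\rho\|^2)$. If the hypotheses of Theorem* 2(i) *also hold, the estimator of that theorem has this property.*

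PROOF. (i) Suppose that $n^{1/2}[\lambda(r_n)/28-2\omega(r_n)]\ge c>0$ along a subsequence. Put $r=r_n/2$. Choose a set $A$ with $\int_Ag\le r^2$ and $\|\rho1_A\|\ge m(r)/2$, on which $\rho$ has constant sign. By passing to a further subsequence, and changing the signs of $T$ and $S_n$ if necessary, we may take this sign to be positive.

For a density $k$ supported on $A$, let

$$h_k=(1-r^2)\frac{g1_{A^c}}{\int_{A^c}g}+r^2k.$$

Then $\int|h_k-g|\le2r^2$, so $h_k\in B(g,r_n)$.

Take $k_0=\rho^21_A/\|\rho1_A\|^2$. Cut $A$ into $2n^3$ sets of equal $k_0$-probability and arrange them in pairs. For each selection $\sigma$ of one set from every pair, let $k_\sigma$ equal $2k_0$ on the selected sets and zero elsewhere. Write $h_0,h_\sigma$ for the corresponding densities.

We have $\langle\rho,k_0^{1/2}\rangle=\|\rho1_A\|$ and $\langle\rho,k_\sigma^{1/2}\rangle=2^{-1/2}\|\rho1_A\|$. Since $\lambda(r_n)\le4\lambda(r)$,

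$$T(h_0)-T(h_\sigma)\ge\lambda(r)/7-2\omega(r_n)\ge cn^{-1/2}. \tag{5.1}$$

The likelihood of $h_\sigma$, averaged over $\sigma$, equals that of $h_0$ unless two observations fall in the same pair. That event has probability at most $1/n$. By (5.1),

$$\min_\sigma P_{h_\sigma}\big[n^{1/2}(S_n-T(h_\sigma))\le x+c\big]\le P_{h_0}\big[n^{1/2}(S_n-T(h_0))\le x\big]+1/n.$$

The limiting distribution function $F$ would then satisfy $F(x+c)\le F(x)$ for all but countably many $x$, which is impossible.

(ii) Necessity follows from (i). For sufficiency, choose integers $k_n\to\infty$ so slowly that $k_nr_n\to0$ and $k_n^2n^{1/2}\lambda(r_n)\to0$. Apply Theorem 1 with $\eta_n=n^{-1/2}$, radius $k_nr_n$, and the constant preliminary estimate $g$.

For the last assertion, use the larger of $k_nr_n$ and the radius chosen for $g_n=g$ in the proof of Theorem 2. Hypothesis (iii) of Theorem 1 then follows from (3.4). ∎

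REMARKS. If $\rho$ does not vanish a.e. on $\{g=0\}$, then $\lambda(r)\ge cr$, and (i) excludes stability even at radius $n^{-1/2}$. The existence of an influence curve is therefore necessary for the conclusion of Theorem 2(i).

Part (ii) applies whenever the remainder is quadratic and the influence curve is essentially unbounded, because then $\lambda(r)/r^2\to\infty$.

EXAMPLE. Let $d=1$, let $f$ be the $N(0,1)$ density, and let $u(x)=2xf^{1/2}(x)$. With $T_0$ the $\arctan$ $M$-functional, put

$$T(h)=T_0(h)+\int u(x)\,h^{1/2}[x+T_0(h)]\,dx.$$

By Beran's Theorems 3 and 5, $T$ is minimax robust at the normal model. By (4.3), its remainder is quadratic at every density $g$, and its derivative differs from $u*T_0(g)$ by at most $Cg^{1/2}$.

Consider $g=(1-\varepsilon)(f*\theta)+\varepsilon k$, where $0\le\varepsilon<1$ and $k$ has finite Fisher information and a finite moment of some order $a>2$. Then $g\in\mathscr G(1,a)$. The bound $g\ge(1-\varepsilon)(f*\theta)$ gives $\int|u*T_0(g)|^pg^{1-p/2}<\infty$ for every finite $p\ge2$. Hence (1.1) holds for large $p$, and $\hat T_n$ is a regular and efficient estimator of $T(g)$ at every such mixture.

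At $f$ itself the influence curve is $x$, so the asymptotic variance is $1$. The normal tail gives $\lambda(r)\sim4r^2[\log(1/r)]^{1/2}$. By Theorem 4, the convergence of $n^{1/2}[\hat T_n-T(g_n)]$ to $N(0,1)$ is uniform over $g_n\in B(f,r_n)$ whenever

$$r_n=o\big((n\log n)^{-1/4}\big).$$

For any other sequence of radii, no estimator of $T$ has this property.
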